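# Feature Normalization Can Cause Dimensional Collapse of Linear Non-contrastive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao argued that feature normalization protects non-contrastive learning from complete collapse at every strength of weight decay. We show that this protection does not extend to dimensional collapse. We study the exact population gradient flow of his model: linear SimSiam with $h$ features, isotropic Gaussian data and noise, and the cosine loss.

Suppose first that the predictor starts at the positive polar factor of a Gaussian matrix and the encoder starts with orthogonal rows of length $\beta$. With equal weight decay on both layers, asymptotically $79\%$ of the dimensions survive at $\beta=1$. The surviving number is asymptotic to $(6/\pi^2)^{1/3}h\beta^{2/3}$ for $\beta=h^{-\mu}$ with $0<\mu<3/2$, and is bounded in probability for $\beta\le h^{-3/2}$. At $\beta=1$, any fixed excess of decay on the encoder leaves a polynomially small fraction. From the same initializations, the L2 loss with sufficiently weak decay keeps $\Omega(h)$ dimensions.

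For i.i.d. Gaussian initialization in the proportional limit, without symmetry or alignment, we find a sharp threshold: the variance concentrates on $o(h)$ directions at some time if and only if the encoder has the larger weight decay.

## 1 Introduction

Non-contrastive methods such as BYOL [GSA+20] and SimSiam [CH21] train an encoder without negative samples, so nothing in their losses forbids a collapsed representation. Tian, Chen and Ganguli [TCG21] explained how a linear model with the L2 loss avoids collapse when weight decay is weak. Bao [Bao23] turned to the cosine loss, which normalizes the features. He derived approximate eigenvalue dynamics in high dimension and argued that a nonzero stable equilibrium appears however strong the weight decay is.

That conclusion concerns *complete* collapse, in which every eigenvalue vanishes. SimSiam also suffers from *dimensional* collapse, in which only a few directions remain [LEP22]. In Bao's own linear simulation, three of 64 eigenvalues stay away from zero. It is therefore natural to ask for three improvements. Does normalization preserve a constant fraction of the dimensions? Does it preserve as many as the L2 loss? Does its insensitivity to weight decay persist when the two layers have slightly different decay rates?

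Each improvement fails in Bao's model. The cosine loss is scale invariant, so its gradient cannot change the total variance of the features. One direction can grow only at the expense of others, and the directions in which the predictor is smallest win. Our results are as follows.

- **Exact eigenvalue dynamics (§4).** Suppose the predictor and the feature covariance start positive definite and commuting. Then the cosine-loss dynamics has the form of the L2 dynamics with two shared, time-varying coefficients. The relative errors in each coefficient sum to at most $4$ over all modes, even near collapse.
- **A water-filling law (§5.2).** For such initializations and equal decay, we bound the number of surviving dimensions from above, and also from below when the water-filling spectrum is spread out. For the initialization described in the abstract, the bounds match asymptotically, constant included, for fixed $\beta$ and for $\beta=h^{-\mu}$ with $0<\mu<3/2$.
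- **A threshold at equal decay (§5.3).** Let $\nu$ be the ratio of predictor decay to encoder decay. From that initialization with $\beta=1$, any fixed $\nu<1$ leaves $O(h^{(2+\nu)/3})$ dimensions as $t\to\infty$. From Bao's i.i.d. Gaussian initialization, collapse to $o(h)$ dimensions occurs at some time exactly when $\nu<1$. He studied the boundary case $\nu=1$.
- **A separation from the L2 loss (§5.4).** In the commuting examples with $\beta\le1$, the L2 loss with weak decay keeps $\Omega(h)$ dimensions. Normalization is thus what reduces the surviving fraction to zero.

## 2 Related work

The closest works are [TCG21] and [Bao23], whose model we use. The balancing law between encoder and predictor is from [TCG21], as is the observation that a large encoder or a fast predictor protects a mode. That paper also experiments with separate decay rates for the two layers. Demirel et al. [DDM+26] use the matrix form of this protection, and the easy direction of our threshold follows from the same idea.

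For squared losses, Ponce et al. [PTHA26] study equilibria and their stability, and Arbel et al. [ATP26] give a Lyapunov function for a nonparametric self-distillation flow. De Melo Costa et al. [DAP+26] bound the rank that emerges from the flow linearized at the origin.

For normalized features, Halvagal et al. [HLZ23] show that the cosine loss couples the modes under a closed-form predictor. They argue by approximation that the nonzero eigenvalues equalize. Ziyin et al. [ZLUT23] constrain the average feature norm and find that collapse at stationary points depends on the relative strengths of data features. Our data are isotropic, and the competition is decided by a trained predictor. We know of no earlier determination of the surviving dimension along the exact cosine-loss flow.

It is well known that weight decay acts on scale-invariant parameters as a growing learning rate [vL17, LA20]. Lemma 1 is an instance of this fact. The time averaging in Lemma 3 adapts the classical argument for competitive exclusion in population dynamics [HS98].

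## 3 Model and loss functions

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_m$ for the $m$-th largest eigenvalue. Also $y_+=\max(y,0)$. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one as $h\to\infty$.

**Model.** Draw $x_0\sim\mathcal N(0,I_d)$ and two conditionally independent views $x,x'\sim\mathcal N(x_0,\sigma^2I_d)$, with $\sigma>0$ fixed. Put
$$r=\frac1{1+\sigma^2},\qquad s=1-r^2.$$
The encoder is $\Phi\in\mathbb R^{h\times d}$. The predictor, called the projection head in [Bao23], is $W\in\mathbb R^{h\times h}$. Let $\Psi=W\Phi$ and $F=\Phi\Phi^\top$.

**Loss functions.** With $\mathrm{SG}$ the stop-gradient operator, the losses are
$$\mathcal L_{\rm sq}=\tfrac12\mathbb E\|\Psi x-\mathrm{SG}(\Phi x')\|^2,\qquad \mathcal L_{\cos}=-J(\Psi,\mathrm{SG}(\Phi)),\qquad J(\Psi,\Phi)=\mathbb E\frac{\langle\Psi x,\Phi x'\rangle}{\|\Psi x\|\,\|\Phi x'\|}.$$
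We add $\frac{\rho_W}2\|W\|_F^2+\frac{\rho_\Phi}2\|\Phi\|_F^2$, with $\rho_W,\rho_\Phi>0$, and set $\nu=\rho_W/\rho_\Phi$. For the cosine loss we rescale $x,x'$ to be standard Gaussian with $\mathbb Ex'x^\top=rI$. This does not change $J$.

**Measures of collapse.** The lower and upper surviving dimensions are
$$\underline k=\#\Big\{m:\liminf_{t\to\infty}\frac{\lambda_m(F(t))}{\operatorname{tr}F(t)}>0\Big\},\qquad \overline k=\#\Big\{m:\limsup_{t\to\infty}\frac{\lambda_m(F(t))}{\operatorname{tr}F(t)}>0\Big\}.$$
At a single time we use $\mathrm{rk}_\varepsilon(F)$, the least $m$ with $\sum_{i\le m}\lambda_i(F)\ge(1-\varepsilon)\operatorname{tr}F$.

## 4 Non-contrastive dynamics in finite dimension

All proofs are in Appendix B. With $G=\nabla_\Psi J$, the cosine-loss flow is
$$\dot W=G\Phi^\top-\rho_WW,\qquad \dot\Phi=W^\top G-\rho_\Phi\Phi.\tag{1}$$
We take maximal solutions in the open set $\{\operatorname{rank}\Psi\ge3\}$. The field is locally Lipschitz there, because $\mathbb E[\|x\|^2/\|\Psi x\|^2]$ and its analogue for $\Phi$ are locally bounded. Each theorem uses one of the following initializations.

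**Assumption 1 (Aligned initialization).** $d\ge h\ge3$, and $W(0)$ and $F(0)$ are symmetric, positive definite and commuting.

**Assumption 2 (Polar initialization).** $d\ge h\ge3$, $F(0)=\beta^2I$ with $\beta>0$, and $W(0)=(\Xi^\top\Xi)^{1/2}$, where $\Xi\in\mathbb R^{h\times h}$ has i.i.d. $\mathcal N(0,1/h)$ entries.

**Assumption 3 (Gaussian initialization).** $d/h\to\alpha\in(0,\infty)$ and $W(0)=\Xi$. The matrix $\Phi(0)$ is independent of $\Xi$, with i.i.d. $\mathcal N(0,1/d)$ entries.

Bao assumes symmetry and commutativity at all times. Under Assumption 1 they follow from the dynamics. Assumption 2 is almost surely a special case of Assumption 1. It keeps the singular values of the Gaussian predictor and has no negative eigenvalues, which are a known source of collapse. Assumption 3 is the initialization of [Bao23].

**Lemma 1.** *The rescaled matrices $e^{\rho_Wt}W$ and $e^{\rho_\Phi t}\Phi$ have constant Frobenius norms. Call them $W,\Phi$ again, and let a prime denote differentiation in $\tau=(e^{2\rho_\Phi t}-1)/(2\rho_\Phi)$. Then*
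$$W'=\kappa\,G\Phi^\top,\qquad \Phi'=W^\top G,\qquad (W^\top W)'=\kappa F',\qquad \kappa(\tau)=(1+2\rho_\Phi\tau)^{\nu-1}.\tag{2}$$

From now on, the cosine-loss flow is written in these variables. We put $T=\operatorname{tr}F$, which is constant.

**Remark 1.** The original weights tend to zero exponentially, so (1) has no equilibrium. The equilibria in [Bao23] are computed with the norms held fixed. The meaningful object is therefore $F/\operatorname{tr}F$. Moreover, for $\nu=1$ the original imbalance $F-W^\top W$ decays at exactly the rate of $\operatorname{tr}F$. It is never negligible, and we cannot restrict the flow to the parabola $F=W^2$.

**Lemma 2 (Exact eigenvalue dynamics).** *Under Assumption 1 with $\nu\le1$, the solution exists for all time, and $W,F$ keep a fixed common eigenbasis. Their eigenvalues $w_j,f_j$ stay positive and satisfy*
$$w_j'=\kappa f_jD_j,\qquad f_j'=2w_jf_jD_j,\qquad D_j=a(1-\xi_j)-b\,w_j(1-\eta_j).\tag{3}$$
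*Here $a,b,\xi_j,\eta_j$ are functions of the state, with $a\ge r/(T\|W\|_F)$, $b>0$, and*
$$\xi_j\ge0,\qquad0\le\eta_j\le1,\qquad\sum_j\xi_j\le4,\qquad\sum_j\eta_j\le4.\tag{4}$$

For the L2 loss, the corresponding factor is $D_j=1-w_j/r$. The bounds (4) need no concentration of norms. This lets us take $t\to\infty$ at fixed $h$, whereas the approximation in [Bao23] requires $h$ to grow exponentially with $t$.

## 5 Analysis of non-contrastive dynamics

### 5.1 Modes with small predictor eigenvalues exclude the others

The errors in (4) can shelter only a bounded number of modes from the competition.

**Lemma 3 (Exclusion).** *Suppose Assumption 1 holds and $\nu\le1$. Let $\delta\in(0,1)$, $z>0$ and $\tau_0\ge0$. Let $S,R$ be sets of modes with $|S|\ge4/\delta$ such that, for all $\tau\ge\tau_0$,*
$$\frac1{|S|}\sum_{i\in S}w_i\le z,\qquad w_j\ge\frac z{(1-\delta)^3}\quad(j\in R).$$
*If $\nu<1$, assume also that $\inf_{\tau\ge\tau_0}w_i>0$ for $i\in S$. Then $\lambda_m(F)\le Ce^{-c\tau}$ for every $m>h-|R|+4/\delta$, with $c,C$ independent of $\tau$. In particular, $\overline k\le h-|R|+4/\delta$.*

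In the original time $t$, the excluded dimensions vanish doubly exponentially fast.

### 5.2 Equal weight decay yields a water-filling law

For $\nu=1$, the differences $c_j=f_j-w_j^2$ are conserved. Define
$$\Gamma(z)=\sum_j(z^2+c_j)_+,\qquad n(z)=\#\{j:z^2+c_j>0\}.$$
Since $\Gamma(0)<T$, there is a unique *water level* $z_*>0$ with $\Gamma(z_*)=T$. The water-filling spectrum is $f_j^*=(z_*^2+c_j)_+$.

**Theorem 1.** *Suppose Assumption 1 holds and $\nu=1$. Let $\delta\in(0,1)$.*

*(a) For every $z\ge z_*$ with $n(z)\ge4/\delta$,*
$$\overline k\le n\big(z/(1-\delta)^3\big)+4/\delta.$$

*(b) Suppose that*
$$\log\frac{sT}{\max_jf_j^*}>\frac{576}{s\delta^2(1-\Gamma(0)/T)}.\tag{5}$$
*Then $\underline k\ge n((1-\delta)z_*)$, and for all sufficiently large $\tau$,*
$$\sum_j|f_j-f_j^*|\le2\big\{T-\Gamma((1-\delta)z_*)\big\}.$$

The spectrum $f^*$ depends on neither the weight decay nor the augmentation strength. To evaluate it under Assumption 2, let $\mathrm{QC}$ be the quarter-circle law, with density $\frac1\pi\sqrt{4-w^2}$ on $[0,2]$.

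**Corollary 1.** *Suppose Assumption 2 holds and $\nu=1$. The common decay rate may depend on $h$. The following hold in probability as $h\to\infty$.*

*(a) For fixed $\beta$, both $\underline k/h$ and $\overline k/h$ tend to $\mathrm{QC}([0,y_\beta])$, where $y_\beta>0$ solves*
$$\int(y_\beta^2-w^2)_+\,d\mathrm{QC}(w)=\beta^2.$$
*The limit is below one exactly when $\beta<\sqrt3$. At $\beta=1$ it is approximately $0.79$.*

*(b) For $\beta=h^{-\mu}$ with fixed $0<\mu<3/2$, both $\underline k$ and $\overline k$ equal $(1+o(1))(6/\pi^2)^{1/3}h\beta^{2/3}$.*

*(c) For $\beta\le h^{-3/2}$, $\overline k$ is bounded.*

Thus no guarantee that holds for all initial scales can promise a number of dimensions that grows with $h$.

### 5.3 Stronger weight decay on the encoder causes collapse

At the standard scale, the encoder needs time $\tau\asymp h$ to move. By then $\kappa\asymp h^{\nu-1}$, so for $\nu<1$ the predictor is nearly frozen. This has the same effect as a small encoder.

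**Theorem 2.** *Suppose Assumption 2 holds with $\beta=1$, and fix $\rho_\Phi>\rho_W>0$. With high probability,*
$$\overline k\le Ch^{(2+\nu)/3},$$
*where $C$ depends only on $\sigma,\rho_W,\rho_\Phi$.*

Collapse also occurs without symmetry or alignment. In that setting we prove that it occurs, but not that it persists.

**Theorem 3.** *Suppose Assumption 3 holds, and fix $\rho_W,\rho_\Phi>0$.*

*(a) If $\rho_\Phi>\rho_W$, then for every $\varepsilon\in(0,1)$, with high probability there is a time $t\le\frac{\log h}{2\rho_\Phi}+O(1)$ at which $\mathrm{rk}_\varepsilon(F(t))\le\varepsilon h$.*

*(b) If $\rho_\Phi\le\rho_W$, there is $\varepsilon=\varepsilon(\alpha)>0$ such that, with high probability, $\mathrm{rk}_\varepsilon(F(t))>\varepsilon h$ throughout the solution.*

*(c) If $\rho_\Phi=\rho_W$, the conclusion of (a) holds once $\Phi(0)$ is multiplied by a positive constant $\beta\le\beta_0(\varepsilon,\sigma,\alpha)$.*

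The proof of (a) shows that, unless the features concentrate, a frozen Gaussian predictor forces the encoder's norm to grow. Lemma 1 forbids this.

### 5.4 L2-loss dynamics keeps a constant fraction from the same start

Under Assumption 1, the L2 flow decouples [TCG21]. In the original variables it reads
$$\dot w_j=f_j(1-w_j/r)-\rho_Ww_j,\qquad \dot f_j=2w_jf_j(1-w_j/r)-2\rho_\Phi f_j.\tag{6}$$

**Proposition 1.** *Fix $\sigma>0$ and $\nu\in(0,1]$. There is $c>0$ such that, under Assumption 2 with $\beta\le1$ and $\rho_\Phi\le c/\log(2/\beta)$, the L2 flow has $\underline k\ge ch$ with high probability.*

For example, take $\beta=h^{-3/2}$ and a common decay rate that is a small multiple of $1/\log h$. The L2 loss keeps $\Omega(h)$ dimensions and the cosine loss keeps $O(1)$. With $\beta=1$, fixed $\nu<1$ and small constant decay, the counts are $\Omega(h)$ and $O(h^{(2+\nu)/3})$. Bao's comparison favors the cosine loss under strong decay. Under weak decay, the comparison can go the other way by a factor of order $h$.

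## 6 Conclusion and limitations

Feature normalization makes the eigenvalues of linear SimSiam compete for a fixed total variance. For polar initialization with equal decay, water-filling gives the asymptotic number of survivors. A small encoder, or a slightly stronger decay on the encoder, reduces them to a vanishing fraction.

The results have several limits. They concern population gradient flow with isotropic Gaussian data, so they do not account for the exact count in Bao's SGD simulation. Permanent collapse is proved only for aligned positive definite initializations. We do not prove that the exponent in Theorem 2 is optimal. Finally, condition (5) and the width required by Theorem 3 are not optimized and are meant for asymptotic use.

---

# Appendix

## A Technical lemmas

### A.1 Gaussian matrices

Let $\varsigma_1\le\dots\le\varsigma_h$ be the singular values of $\Xi$, and let $N(y)=\#\{j:\varsigma_j<y\}$. We use the following published facts. Limits are in probability.

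**(F1)** The quarter-circle law holds: $N(y)/h\to\mathrm{QC}([0,y])$. Also $\|\Xi\|\to2$. Under Assumption 3, $\|\Phi(0)\|\to1+\alpha^{-1/2}$, $\operatorname{tr}F(0)/h\to1$ and $\operatorname{tr}(F(0)^2)/h\to1+1/\alpha$.

**(F2)** For fixed $\gamma\in(0,1)$ and $y>0$, $N(yh^{-\gamma})/h^{1-\gamma}\to2y/\pi$. This follows from the local law at the hard edge [AEK17].

**(F3)** There are absolute constants such that $\mathbb P(cm/h\le\varsigma_m\le Cm/h)\ge1-Ce^{-cm^2}$ for $m\le h/2$ [Sza91]. Hence $h\varsigma_8$ is bounded in probability, as is $N(K/h)$ for each fixed $K$.

**(F4)** The normalized trace of each word in $\Xi,\Xi^\top$ tends to the trace $\varphi$ of the same word in $\mathsf{um},\mathsf{mu}^*$. Here $\mathsf u$ is a Haar unitary, $\mathsf m\ge0$ has law $\mathrm{QC}$, and the two are $*$-free [Voi91, NS06].

For a fixed word $X$ in $\Xi,\Xi^\top$, independence and Chebyshev's inequality also give, under Assumption 3,
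$$h^{-1}\operatorname{tr}(XF(0))-h^{-1}\operatorname{tr}X\to0.\tag{7}$$

### A.2 An integral representation

Given positive $w_i,f_i$ for $i\le h$, with $h\ge3$, let $\psi_i=w_i\sqrt{f_i}$. For $u,v>0$ define
$$A_i=u^2\psi_i^2,\qquad B_i=v^2f_i,\qquad\Delta_i=1+A_i+B_i+sA_iB_i,\qquad\Pi=\prod_i\Delta_i^{-1/2},$$
$$P_i=\tfrac u2\partial_u\log\Delta_i=\frac{A_i(1+sB_i)}{\Delta_i},\qquad Q_i=\tfrac v2\partial_v\log\Delta_i=\frac{B_i(1+sA_i)}{\Delta_i}.$$
We have $\Delta_i\ge s(1+A_i)(1+B_i)$. This bound justifies the differentiations under the integral and the integrations by parts below.

Let $\langle\cdot\rangle$ be the average under the probability density proportional to $\Pi$ on $(0,\infty)^2$. Put $p_i=\langle P_i\rangle$ and $q_i=\langle Q_i\rangle$. Let $\ell(y)=4/\log(s/y)$ for $0<y<s$, and $\ell(y)=\infty$ for $y\ge s$.

**Lemma 4.** *We have $\sum_ip_i=\sum_iq_i=1$. With $y_j=\psi_j^2/\sum_i\psi_i^2$,*
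$$sy_j/9\le p_j\le\ell(y_j).$$
*The same bounds hold for $q_j$ with $y_j=f_j/\sum_if_i$.*

*Proof.* By symmetry it suffices to treat $p$. Since $\Pi\sum_iP_i=-u\partial_u\Pi$, integration by parts gives $\sum_ip_i=1$.

Condition on $v$. Write $\Delta_i=(1+B_i)(1+\gamma_iu^2)$, where $s\psi_i^2\le\gamma_i\le\psi_i^2$. Then $P_i=\gamma_iu^2/(1+\gamma_iu^2)$. Rescale $u$ so that $\sum_i\gamma_i=1$. Now $sy_j\le\gamma_j\le y_j/s$, and the conditional density is proportional to
$$g(u)=\prod_i(1+\gamma_iu^2)^{-1/2}\in[e^{-u^2/2},1].$$
Thus $u\le1/2$ has probability at most $1/\sqrt{2\pi}<0.4$. For $u\ge1/2$ we have $P_j\ge\gamma_j/5$. This proves the lower bound.

For the upper bound, let $\gamma=\gamma_j$. We may assume $\gamma\le1/2$, since otherwise $4/\log(1/\gamma)>1$. Put
$$g_0(u)=(1+\gamma u^2)^{-1/2}(1+(1-\gamma)u^2)^{-1/2}.$$
The ratio $g/g_0$ is nonincreasing, because
$$\sum_{i\ne j}\frac{\gamma_i}{1+\gamma_iu^2}\ge\frac{1-\gamma}{1+(1-\gamma)u^2}.$$
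As $P_j$ is increasing, its conditional mean is at most $\int P_jg_0/\int g_0$. Finally,
$$\int P_jg_0\le\sqrt2\int_0^\infty\frac{\gamma u\,du}{(1+\gamma u^2)^{3/2}}=\sqrt2,\qquad \int g_0\ge\frac1{\sqrt2}\int_0^{\gamma^{-1/2}}\frac{du}{\sqrt{1+u^2}}\ge\frac{\log(1/\gamma)}{2\sqrt2}.$$
The ratio is at most $4/\log(1/\gamma)\le\ell(y_j)$. ∎

### A.3 Helper lemmas for Gaussian initialization

Write $N_\Phi=\|\Phi\|_F$ and $N_\Psi=\|\Psi\|_F$. The next lemma is a spectral-norm version of the concentration step in [Bao23].

**Lemma 5.** *If $\|\Phi\|,\|\Psi\|\le L$ and $N_\Phi^2,N_\Psi^2\ge\delta h$, then for $h\ge h_0(L,\delta)$,*
$$\Big\|G-\frac r{N_\Phi N_\Psi}\Big(\Phi-\frac{\langle\Phi,\Psi\rangle_F}{N_\Psi^2}\Psi\Big)\Big\|\le C(L,\delta)\,h^{-3/2}.$$

*Proof.* We have $G=\mathbb E[(X\Phi x'-Y\Psi x)x^\top]$, where
$$X=\frac1{\|\Psi x\|\|\Phi x'\|},\qquad Y=\frac{\langle\Psi x,\Phi x'\rangle}{\|\Psi x\|^3\|\Phi x'\|}.$$
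By the Hanson–Wright inequality [Ver18], the forms $\|\Psi x\|^2/h$, $\|\Phi x'\|^2/h$ and $\langle\Psi x,\Phi x'\rangle/h$ are within $O(h^{-1/2})$ of their means in every fixed $L^q$.

Both matrices have at least $ch$ singular values above $c$. By comparison with a chi-squared variable, the first two forms have bounded negative moments of every fixed order for large $h$. Hölder's inequality then shows that $X$ and $Y$ are within $O(h^{-3/2})$ in $L^2$ of
$$\frac1{N_\Psi N_\Phi}\qquad\text{and}\qquad\frac{r\langle\Phi,\Psi\rangle_F}{N_\Psi^3N_\Phi}.$$
Substituting these constants gives the stated main term. To bound the error, test it against two unit vectors and apply Cauchy–Schwarz. ∎

**Lemma 6.** *Suppose Assumption 3 holds, and fix $\delta\in(0,1/2]$ and $K\ge1$. For measurable $\mathfrak a,\mathfrak b$ on $[0,K]$ with $r/8\le\mathfrak a\le1/\delta$ and $|\mathfrak b|\le1/\delta$, let*
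$$\frac{dU}{d\theta}=(\mathfrak a\,\Xi^\top-\mathfrak b\,\Xi^\top\Xi)U,\qquad U(0)=I.$$
*There is $c=c(r,\delta)>0$ such that, with high probability, $\|U(K)\Phi(0)\|_F^2\ge c\sqrt K\,h$ for all such $\mathfrak a,\mathfrak b$ simultaneously.*

*Proof.* Expand $U(K)$ in words in $\Xi^\top$ and $\Xi^\top\Xi$. A word of length $n$ has coefficient at most $(K/\delta)^n/n!$ in absolute value. By (F1), the series can be truncated uniformly in $\mathfrak a,\mathfrak b$. By (F4) and (7),
$$h^{-1}\|U(K)\Phi(0)\|_F^2\to\varphi(\mathsf U^*\mathsf U)$$
uniformly in $\mathfrak a,\mathfrak b$. Here $\mathsf U$ is the solution at time $K$ for the generator $\mathfrak a\,\mathsf{mu}^*-\mathfrak b\,\mathsf m^2$.

Duhamel's expansion gives $\mathsf U=\sum_n\mathsf U_n$, with
$$\mathsf U_n=\int_{K>\theta_1>\dots>\theta_n>0}\prod_{i=1}^n\mathfrak a(\theta_i)\;(e^{-\Lambda_0\mathsf m^2}\mathsf m)\mathsf u^*\cdots(e^{-\Lambda_{n-1}\mathsf m^2}\mathsf m)\mathsf u^*e^{-\Lambda_n\mathsf m^2}\,d\theta.$$
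Here $\Lambda_i=\int_{\theta_{i+1}}^{\theta_i}\mathfrak b\le K/\delta$, with $\theta_0=K$ and $\theta_{n+1}=0$.

For bounded real functions $X_i,Y_i$ of $\mathsf m$, we claim that
$$\varphi\big((X_0\mathsf u^*X_1\cdots\mathsf u^*X_n)^*(Y_0\mathsf u^*Y_1\cdots\mathsf u^*Y_{n'})\big)=\mathbf 1_{n=n'}\prod_i\varphi(X_iY_i).$$
If $n\ne n'$, this follows from invariance under multiplying $\mathsf u$ by a phase. If $n=n'\ge1$, split the middle factor $X_0Y_0$ into its mean and a centered part. In the centered term, split every other $X_i,Y_i$ in the same way. Each resulting word alternates centered functions of $\mathsf m$ with nonzero powers of $\mathsf u$, so its trace is zero by freeness. Induction handles the mean term.

Thus the $\mathsf U_n$ are orthogonal. With $\Lambda=2K/\delta$,
$$\varphi(\mathsf U^*\mathsf U)\ge\varphi(\mathsf U_2^*\mathsf U_2)\ge\Big(\frac r8\Big)^4\frac{K^4}4\,\varphi(\mathsf m^2e^{-\Lambda\mathsf m^2})^2\,\varphi(e^{-\Lambda\mathsf m^2}).$$
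The density of $\mathrm{QC}$ is bounded below on $[0,1]$. The right side is therefore at least a constant times $K^4\Lambda^{-3}\Lambda^{-1/2}$, which is a constant times $\sqrt K$. ∎

## B Missing proofs

### Proof of Lemma 1

The function $J$ is invariant under positive scaling of each argument. Hence $\langle G,\Psi\rangle_F=0$ and $G(y\Psi,y'\Phi)=G(\Psi,\Phi)/y$. The first identity gives $\frac d{dt}\|W\|_F^2=-2\rho_W\|W\|_F^2$, and likewise for $\Phi$.

By the second identity, the rescaled matrices satisfy
$$\dot W=e^{2\rho_Wt}G\Phi^\top,\qquad\dot\Phi=e^{2\rho_\Phi t}W^\top G.$$
Dividing by $d\tau/dt=e^{2\rho_\Phi t}$ gives the first two equations of (2). Both $(W^\top W)'$ and $\kappa F'$ equal $\kappa(W^\top G\Phi^\top+\Phi G^\top W)$. ∎

### Proof of Lemma 2

**The equations.** After orthogonal changes of coordinates, $W=\operatorname{diag}(w_j)$ and $\Phi=[\operatorname{diag}(\sqrt{f_j})\ \ 0]$ initially. At any such state, flipping the signs of $(x_j,x_j')$ shows that $G_{ij}=0$ for $i\ne j$. By uniqueness the diagonal form persists. The first two equations of (3) hold with $D_j=G_{jj}/\sqrt{f_j}$.

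We use $\|y\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-u^2\|y\|^2/2}du$ and the bivariate Gaussian identities
$$\mathbb Ee^{-(A_ix_i^2+B_ix_i'^2)/2}=\Delta_i^{-1/2},\qquad\mathbb E\big[x_ix_i'e^{-(A_ix_i^2+B_ix_i'^2)/2}\big]=r\Delta_i^{-3/2}.$$
They give
$$J=\frac{2r}\pi\iint\Pi\sum_i\frac{\psi_i\sqrt{f_i}}{\Delta_i}\,du\,dv.$$
Define
$$a=\frac{2r}\pi\iint\Pi\,du\,dv=r\,\mathbb E\frac1{\|\Psi x\|\|\Phi x'\|},\qquad Z=\sum_i\frac{A_i}{w_i\Delta_i},\qquad b=a\langle Z\rangle.$$
Jensen's inequality and Cauchy–Schwarz give $a\ge r/(N_\Psi N_\Phi)\ge r/(T\|W\|_F)$. Differentiating $J$ in $\psi_j$ at fixed $f$ yields
$$D_j=a\Big\langle\frac{1-2P_j}{\Delta_j}-w_jZ\,\frac{1+sB_j}{\Delta_j}\Big\rangle.\tag{8}$$
This is (3), with
$$\xi_j=\Big\langle1-\frac{1-2P_j}{\Delta_j}\Big\rangle\ge0,\qquad\eta_j=\frac1{\langle Z\rangle}\Big\langle Z\Big(1-\frac{1+sB_j}{\Delta_j}\Big)\Big\rangle\in[0,1].$$

**The error bounds.** Since $1-1/\Delta_j\le P_j+Q_j$, we have $\xi_j\le3p_j+q_j$. Lemma 4 gives $\sum_j\xi_j\le4$.

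Similarly, $\langle Z\rangle\sum_j\eta_j\le\langle Z\sum_j(P_j+Q_j)\rangle$. For each $i$,
$$\iint\frac{u^2\Pi}{\Delta_i}\sum_j(P_j+Q_j)\le-\iint u^2(u\partial_u+v\partial_v)\frac\Pi{\Delta_i}=4\iint\frac{u^2\Pi}{\Delta_i}.$$
Multiplying by $w_if_i$ and summing gives $\sum_j\eta_j\le4$.

We record two more consequences of (8). The inequalities $Z\le\sum_iP_i/w_i$ and $P_j/\Delta_j\le w_jZ$ give, respectively,
$$D_j/a\ge\sum_ip_i(1-w_j/w_i)-3p_j-q_j,\tag{9}$$
$$-3bw_j\le D_j\le a.\tag{10}$$

**Global existence.** Suppose the maximal interval on which all $w_j,f_j$ are positive is $[0,\tau_*)$, with $\tau_*<\infty$. Constants in this part may depend on $\tau_*$, $h$ and the initial state. All variables are bounded above, and $\kappa\ge c$.

By (2), $f_j-w_j^2/\kappa$ is nonincreasing. At each time some mode $l$ has $f_l\ge f_l(0)$, and then $w_l^2\ge\kappa w_l(0)^2$. Thus $f_l,w_l\ge c$. Lemma 4 gives $q_l\ge c$ and $p_i\le\ell(Cw_i^2)$ for all $i$.

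Let $j$ minimize $w_j$, and suppose $w_j$ is small. Then $j\ne l$, so $1-q_j\ge q_l$. Split the sum in (9) according to whether $w_i\le\sqrt{w_j}$. This gives
$$D_j/a\ge q_l-(h+3)\ell(Cw_j)-\sqrt{w_j}>0.$$
Hence $\min_jw_j\ge c$ on $[0,\tau_*)$.

Now let $L=\log(eT/\min_jf_j)$. For each $i$, choose $l\ne i$ with $\max(f_i,f_l)\ge T/h$. The $i$-th summand of $b$ is at most $CI_1I_2$, where
$$I_1=\int_0^\infty\frac{A_i\,du}{(1+A_i)^{3/2}(1+A_l)^{1/2}},\qquad I_2=\int_0^\infty\frac{dv}{(1+B_i)^{3/2}(1+B_l)^{1/2}}.$$
Each integral is at most
$$\int_0^\infty(1+cu^2)^{-1/2}\big(1+cu^2\min_jf_j\big)^{-1/2}du\le CL.$$
Also $I_1\le1/\psi_l$ and $I_2\le1/\sqrt{f_i}$, so one of the two is at most $C$. Therefore $b\le CL$.

By (10), $L'\le CL$ almost everywhere. Grönwall's inequality keeps the state in a compact subset of the positive orthant, which contradicts maximality. ∎

### Proof of Lemma 3

Define
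$$V_j=-\int_{f_j}^T\frac{dy}{2y\sqrt{w_j^2+\kappa(y-f_j)}}\le0.$$
Since the square root is at least $w_j$, we have $f_j\le Te^{2w_jV_j}$. At fixed $y$, the derivative of $w_j^2+\kappa(y-f_j)$ is $\kappa'(y-f_j)\le0$. The lower limit of integration contributes $f_j'/(2f_jw_j)=D_j$. Hence
$$D_j-\frac{T|\kappa'|}{4w_j^3}\le V_j'\le D_j.\tag{11}$$

For $i\in S$, the error term in (11) is zero or integrable on $[\tau_0,\infty)$. Since $V_i\le0$, it follows that $\int_{\tau_0}^\tau D_i\le C$. Put $\mathcal A=\int_{\tau_0}^\tau a$ and $\mathcal B=\int_{\tau_0}^\tau b$. Averaging (3) over $S$ and using (4) gives
$$(1-\delta)\mathcal A\le z\mathcal B+C.\tag{12}$$

Fix $\tau$. By (4), $\sum_j\int_{\tau_0}^\tau b\eta_j\le4\mathcal B$. So all but at most $4/\delta$ modes satisfy $\int_{\tau_0}^\tau b(1-\eta_j)\ge(1-\delta)\mathcal B$. For such a mode $j\in R$, (11) and (12) give
$$V_j\le C+\mathcal A-\frac{z\mathcal B}{(1-\delta)^2}\le C-\delta\mathcal A.$$
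Lemma 2 gives $\mathcal A\ge c(\tau-\tau_0)$, and $w_j\ge z$. Thus $f_j\le Ce^{-c\tau}$. The exceptional modes may depend on $\tau$, but the bound on their number does not. ∎

### Proof of Theorem 1

**(a)** Take $S=\{i:z^2+c_i>0\}$. At all times,
$$\sum_{i\in S}w_i^2\le T-\sum_{i\in S}c_i\le\Gamma(z)-\sum_{i\in S}c_i=|S|z^2.$$
So the mean of $w_i$ over $S$ is at most $z$. Take $R=\{j:-c_j\ge z^2/(1-\delta)^6\}$. Since $w_j^2\ge-c_j$ and $h-|R|=n(z/(1-\delta)^3)$, Lemma 3 applies.

**(b)** Let $m(\tau)=\min_iw_i$. Suppose $m\le(1-\delta)z_*$, and let $j$ be a minimizer. Then $f_j\le f_j^*$ and $\psi_j^2/\sum_i\psi_i^2\le f_j/T$. Lemma 4 gives
$$3p_j+q_j\le4\ell\big(\max_if_i^*/T\big).$$

Let $\theta=1-\delta/2$ and $H=\{i:w_i>\theta z_*\}$. Since $\Gamma$ is convex as a function of $z^2$,
$$\sum_{i\notin H}f_i\le\Gamma(\theta z_*)\le\theta^2T+(1-\theta^2)\Gamma(0).$$
The modes in $H$ have the largest $w_i$, so
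$$\frac{\sum_{i\in H}\psi_i^2}{\sum_i\psi_i^2}\ge\frac{\sum_{i\in H}f_i}T\ge\frac\delta2\Big(1-\frac{\Gamma(0)}T\Big).$$
Every term of the sum in (9) is nonnegative, and $1-w_j/w_i\ge\delta/2$ for $i\in H$. By Lemma 4 and (5),
$$\frac{D_j}a\ge\frac{s\delta^2}{36}\Big(1-\frac{\Gamma(0)}T\Big)-4\ell\big(\max_if_i^*/T\big)>0.$$
Thus every minimizer satisfies $w_j'\ge cf_j$ while $m\le(1-\delta)z_*$.

Suppose $m$ never exceeds this level. Then it increases to a limit $m_\infty$. Every index that is ever a minimizer has $m_\infty^2+c_j>0$. There are finitely many indices, so at late times all minimizers have $f_j=m^2+c_j\ge c$. Then $m'\ge c$ almost everywhere at late times, a contradiction.

Hence $m$ passes $(1-\delta)z_*$, and it cannot return below that level. From then on,
$$f_j\ge\big((1-\delta)^2z_*^2+c_j\big)_+.$$
This gives the bound on $\underline k$. The vector $f^*$ satisfies the same lower bound, and both $f$ and $f^*$ sum to $T$. The triangle inequality gives the last claim. ∎

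### Proof of Corollary 1

Here $T=h\beta^2$ and $\max_jf_j^*\le z_*^2+\beta^2$. Also,
$$n(z)=N\big(\sqrt{z^2+\beta^2}\big),\qquad\Gamma(z)=\int_0^{\sqrt{z^2+\beta^2}}2yN(y)\,dy.$$

**(a)** By (F1), $z_*^2\to y_\beta^2-\beta^2>0$, and $\Gamma(0)/T$ has a limit below one. Both $T/\max_jf_j^*$ and $n(z_*)$ tend to infinity. For each fixed $\delta$, both parts of Theorem 1 therefore apply with high probability, with $z=z_*$. Let $h\to\infty$ and then $\delta\to0$.

The second moment of $\mathrm{QC}$ is one, so $y_\beta<2$ exactly when $\beta^2<3$. In that range, write $y_\beta=2\sin\vartheta$ with $0<\vartheta<\pi/2$. The surviving fraction is $(2\vartheta+\sin2\vartheta)/\pi$, where
$$4\sin^2\vartheta\,(2\vartheta+\sin2\vartheta)-2\vartheta+\tfrac12\sin4\vartheta=\pi\beta^2.$$
At $\beta=1$ this gives $\vartheta\approx0.743$ and a fraction of approximately $0.79$.

**(b)** We have $\beta=o(\beta^{2/3})$. By (F2) and monotonicity, for $z$ of order $\beta^{2/3}$,
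$$n(z)\sim\frac2\pi hz,\qquad\Gamma(z)\sim\frac4{3\pi}hz^3.$$
Hence $z_*\sim(3\pi/4)^{1/3}\beta^{2/3}$ and $\Gamma(0)/T\to0$. Moreover $T/\max_jf_j^*\ge ch\beta^{2/3}\to\infty$. We conclude as in (a), using $n(z_*)\sim(6/\pi^2)^{1/3}h\beta^{2/3}$.

**(c)** Take $z=\varsigma_8+1/h$. Then $n(z)\ge8$ and $\Gamma(z)\ge h^{-2}\ge T$, so $z\ge z_*$. Theorem 1(a) with $\delta=1/2$ gives
$$\overline k\le n(8z)+8\le N(9z)+8.$$
This is bounded in probability by (F3). ∎

### Proof of Theorem 2

By (F1), with high probability all $w_j(0)\le3$, and at least $h/3$ of them are at least $1$. Integrating $(w_j^2)'=\kappa f_j'$ by parts gives, for $\tau\ge\tau_1\ge0$,
$$w_j(\tau)^2-w_j(\tau_1)^2=\kappa(\tau)f_j(\tau)-\kappa(\tau_1)f_j(\tau_1)+\int_{\tau_1}^\tau|\kappa'|f_j.\tag{13}$$

**Initial phase.** As long as all $|f_j-1|\le1/2$, (13) gives $|w_j^2-w_j(0)^2|\le1/2$. So at least $h/3$ modes have $\psi_j^2\ge1/4$. Negative moments of chi-squared variables then give
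$$a\le\frac Ch,\qquad b\le r\sum_iw_if_i\;\mathbb E\frac1{\|\Psi x\|^3\|\Phi x'\|}\le\frac Ch.$$
By (10), $|f_j'|\le C/h$. This phase therefore lasts at least until $\tau_0=ch$. At that time,
$$\kappa(\tau_0)\le Ch^{\nu-1},\qquad|w_j(\tau_0)^2-w_j(0)^2|\le\frac Ch\int_0^{\tau_0}\kappa\le Ch^{\nu-1}.$$

**Exclusion.** Put $y=h^{(\nu-1)/3}$. Apply (13) with $\tau_1=\tau_0$, and use $T=h$. For every $\tau\ge\tau_0$, every $j$ and every set $S$,
$$w_j^2\ge w_j(0)^2-Cy^3,\qquad\sum_{i\in S}w_i^2\le\sum_{i\in S}w_i(0)^2+Chy^3.$$
Take $S=\{i:y\le w_i(0)<2y\}$. By (F2), $|S|\ge hy/2$ with high probability. For large $h$, each $w_i$ with $i\in S$ stays above $y/2$. Their mean stays below $z=C_1y$ for a constant $C_1$.

Take $R=\{j:w_j(0)\ge9z\}$. For large $h$, these modes satisfy $w_j\ge8z$ for all $\tau\ge\tau_0$. Lemma 3 with $\delta=1/2$, together with (F2), gives
$$\overline k\le N(9z)+8\le Chy=Ch^{(2+\nu)/3}.\qquad∎$$

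### Proof of Theorem 3

We work on the high-probability event that $\|\Xi\|\le3$, $\|\Phi(0)\|\le2+\alpha^{-1/2}$ and $h/2\le N_\Phi^2\le2h$.

**(a)** Let $\delta=\varepsilon^3/4$. Choose $K\ge1$ so that $c\sqrt K\ge9$ in Lemma 6. Use the time $\theta=\tau/h$, and put
$$\iota=\int_0^K\kappa(h\theta)\,d\theta=O(h^{\nu-1}).$$
We will use only that $\iota$ is below a constant depending on $\varepsilon,\sigma,\alpha$.

By (7), $N_\Psi^2/h\to1$ at time zero. Stop the flow when $\theta=K$, $N_\Psi^2=\delta h$, $\|W-\Xi\|=1$ or $\|\Phi\|=L$, whichever comes first. Here $L=(4+\alpha^{-1/2})e^{20K/\delta}$. Until then $\Psi$ has rank at least $ch$, so the solution exists. Lemma 5 gives, in spectral norm,
$$\frac{d\Phi}{d\theta}=(\mathfrak aW^\top-\mathfrak bW^\top W)\Phi+O(h^{-1/2}),\qquad\mathfrak a=\frac{rh}{N_\Phi N_\Psi},\qquad\mathfrak b=\mathfrak a\frac{\langle\Phi,\Psi\rangle_F}{N_\Psi^2}.$$
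Since $\delta h\le N_\Psi^2\le16N_\Phi^2$, we have $r/8\le\mathfrak a\le1/\delta$ and $|\mathfrak b|\le1/\delta$.

The matrix multiplying $\Phi$ has norm at most $20/\delta$. For large $h$, Grönwall's inequality rules out stopping at $\|\Phi\|=L$. Lemma 5 also gives $\|G\|\le C/h$, so (2) yields $\|W-\Xi\|\le C\iota$. For small $\iota$, this rules out stopping at $\|W-\Xi\|=1$.

Suppose the flow reaches $\theta=K$. Let $U$ be as in Lemma 6, with these coefficients. Grönwall's inequality gives
$$\|\Phi(K)-U(K)\Phi(0)\|\le C\iota+o(1).$$
Lemma 6 holds uniformly in the coefficients, so with high probability $\|\Phi(K)\|_F\ge(3-C\iota-o(1))\sqrt h$. This contradicts the conserved bound $N_\Phi^2\le2h$.

Thus, with high probability, the flow stops with $N_\Psi^2=\delta h$. At that time $\|\Xi\Phi\|_F^2\le2\delta h$, provided $\iota$ is small. Let $E$ be the projection onto the eigenvectors of $\Xi^\top\Xi$ with eigenvalues below $\varepsilon^2$. By (F1), its rank is at most $\varepsilon h$ with high probability. Moreover,
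$$\operatorname{tr}((I-E)F)\le\frac{2\delta h}{\varepsilon^2}=\frac{\varepsilon h}2\le\varepsilon\operatorname{tr}F.$$
Ky Fan's maximum principle gives $\mathrm{rk}_\varepsilon(F)\le\varepsilon h$. Finally, $\tau\le Kh$ means $t\le\log(1+2\rho_\Phi Kh)/(2\rho_\Phi)$.

**(b)** Now $\kappa'\ge0$, so
$$(F-W^\top W/\kappa)'=\kappa'W^\top W/\kappa^2\succeq0.$$
Hence $F\succeq M:=F(0)-\Xi^\top\Xi$ throughout the solution. By (F1) and (7), $\|M\|$ is bounded with high probability, $\operatorname{tr}M/h\to0$ and $\operatorname{tr}(M^2)/h\to1+1/\alpha$.

Since $\operatorname{tr}|M|\ge\operatorname{tr}(M^2)/\|M\|$, the positive eigenvalues of $M$ sum to at least $ch$. After decreasing $c$, at least $ch$ of them exceed $c$. The same then holds for $F$. As $\operatorname{tr}F\le2h$, the claim follows for small enough $\varepsilon$.

**(c)** The pair $(W,\Phi/\beta)$, in the time $\tau/\beta^2$, satisfies (2) with $\kappa$ replaced by the constant $\beta^2$. The proof of (a) applies with $\iota=K\beta^2$. ∎

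### Proof of Proposition 1

Drop the index in (6), and put $g=f-w^2$. Then
$$\dot g=-2\rho_\Phi\{g+(1-\nu)w^2\}.$$
For every mode, $0<w\le\max(w(0),r)$ and $g\le1$. So $\operatorname{tr}F$ stays bounded in time.

Consider a mode with $w(0)\in[r/4,r/2]$. It has $w\le r$ and $f\le2$. Let
$$\theta=\max(1/2,\sqrt{1-\nu})<1,\qquad\theta_1=(1+\theta)/2.$$
The equation for $g$ gives $g\ge-\theta^2r^2$ at all times.

For $t\le(\log2)/\rho_\Phi$ we have $w\ge w(0)e^{-\rho_Wt}\ge r/8$. While also $w\le\theta_1r$, and for $c$ small enough,
$$\frac d{dt}\log f\ge\frac r4(1-\theta_1)-2\rho_\Phi\ge\frac r8(1-\theta_1).$$
But $\log f$ can increase by at most $\log(2/\beta^2)$. Since $\rho_\Phi\le c/\log(2/\beta)$ with $c$ small, $w$ must reach $\theta_1r$ within this interval.

Whenever $w=\theta_1r$,
$$\dot w\ge(\theta_1^2-\theta^2)r^2(1-\theta_1)-\rho_Wr>0.$$
So from then on $w\ge\theta_1r$ and $f\ge(\theta_1^2-\theta^2)r^2$. By (F1), with high probability at least $ch$ modes start in $[r/4,r/2]$. Each of them survives. ∎
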